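# A short proof of convergence for subsampled flows and Ensemble Kalman Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider flows that switch at random between finitely many contracting vector fields. Hanu, Latz and Schillings base their analysis of subsampling in Ensemble Kalman Inversion on the theorem that such a flow approaches the stationary point of the averaged field as the learning rate vanishes. We prove this theorem with one conditional expectation and Grönwall's inequality, and obtain mean-square convergence with a rate. For time-dependent fields we add a bound without which the statement is false. The same argument gives convergence of single subsampling, with and without variance inflation. For batch subsampling it gives convergence on the event that the ensemble stays bounded, and we show by example that the ensemble can otherwise diverge.

## 1 Introduction

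Calibrating a model to observations often means minimising a sum of many data misfits. Ensemble Kalman Inversion (EKI) does this with interacting particles and needs no derivatives of the model. When the data set is large, one can let the particles see one block of data at a time and exchange the block at random. In continuous time, this *subsampling* yields a differential equation driven by a Markov jump process.

Hanu, Latz and Schillings [7] study this construction. Their main result [7, Theorem 3.3] concerns general contracting flows: if the switching becomes infinitely fast as $t\to\infty$, the law of the state tends to a Dirac measure. They deduce their theorems on EKI from it. Our aim is a direct proof of this result. We use the numbering of the arXiv version of [7].

### 1.1 Literature overview

The continuous-time model is due to Latz [10] and was extended in [8]. The proof in [7] follows [10]. It introduces auxiliary processes with bounded jump rates and constructs their stationary measures by coupling. It then takes two approximation results from [10, Proposition 4], one for the processes and one for the stationary measures. The fast-switching limit in [10] rests on the weak convergence theory of [9]. The later work [6] refers to [7] for the proof. For constant switching rates, expansions of the invariant measure are given in [12].

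Our argument is closest to the analysis of discrete-time stochastic approximation with Markovian noise [1, 2, 13], where one conditions on the iterate one mixing time earlier. We borrow this idea of conditioning on the past. Here the transition kernel is explicit [10, equation (8)], so conditioning gives an identity and no delay has to be chosen. The identity plays the role of the corrector in the perturbed test function method [9].

For EKI without inflation we use the linear evolution of the inverse covariance, known without subsampling from [3, 5]. For Tikhonov-regularised EKI (TEKI) see [4]. That random switching between stable systems can cause instability is also known; see [11].

### 1.2 Contributions and outline

Our contributions are the following.

1. We prove the main theorem of [7], and its version with a variable contraction rate [7, Theorem A.1], without auxiliary processes, stationary measures or weak convergence theory. Autonomous fields require no additional hypothesis. Time-dependent fields require a bound at the stationary point, which cannot be omitted.
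2. We prove both single subsampling results [7, Theorems 4.1 and 4.3] in mean square.
3. We show that the batch subsampling results [7, Theorems 4.2 and 4.5] are false as stated, and prove them on the event that the ensemble is bounded.

Section 2 fixes the setting. Section 3.1 contains the entire proof of the main theorem. We treat EKI in Section 4 and conclude in Section 5. Appendix A contains the batch counterexample, on which no convergence proof depends.

## 2 Problem setting and mathematical background

Let $X=\mathbb R^d$ and $I=\{1,\dots,N\}$ with $N\ge2$. The *learning rate* $\eta:[0,\infty)\to(0,\infty)$ is continuous and bounded. The *index process* $\boldsymbol i(t)$ is the Markov process on $I$, started at some $i_0$, with rate matrix
$$
Q(t)=\lambda(t)\Big(\tfrac1N\mathbf 1\mathbf 1^\top-\mathrm{Id}\Big),\qquad \lambda(t)=\frac{N}{(N-1)\eta(t)} .
$$
It jumps finitely often in bounded intervals. We write $(\mathcal F_t)$ for its filtration and set
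$$
p(s,t)=\exp\Big(-\int_s^t\lambda(r)\,\mathrm dr\Big),\qquad \kappa(t)=p(0,t)+\int_0^tp(s,t)\,\mathrm ds .
$$
Let $\bar\eta(t)=\max_{[t/2,t]}\eta$. Using $\lambda\ge1/\eta$, and splitting the integral in $\kappa$ at $t/2$, we have
$$
\int_s^\infty p(s,t)\,\mathrm dt\le\sup_{r\ge s}\eta(r),\qquad \kappa(t)\le\bar\eta(t)+(1+t)e^{-t/(2\bar\eta(t))}. \tag{2.1}
$$
In particular, $\eta(t)\to0$ implies $\kappa(t)\to0$.

Convergence in [7] is measured in the Wasserstein distance $\mathrm d_{\rm W}$ with cost $\min\{1,\|\theta-\theta'\|^q\}$, where $q\in(0,1]$. There is only one coupling with a Dirac measure, so every random vector $\theta$ satisfies
$$
\mathrm d_{\rm W}\big(\delta_{\theta^*},\mathbb P(\theta\in\cdot)\big)=\mathbb E\min\{1,\|\theta-\theta^*\|^q\}\le\big(\mathbb E\|\theta-\theta^*\|^2\big)^{q/2}. \tag{2.2}
$$

Throughout, $c$ denotes a positive deterministic constant that is independent of time and may change between lines. Differential inequalities hold almost everywhere.

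## 3 Subsampling in continuous time

### 3.1 The general result and its proof

Given fields $\mathbf F_i:X\times[0,\infty)\to X$, we study
$$
\dot\theta(t)=-\mathbf F_{\boldsymbol i(t)}(\theta(t),t),\qquad\theta(0)=\theta_0\in X .
$$

**Assumption 3.1.** Each $\mathbf F_i$ is continuous, locally Lipschitz in $\theta$, and bounded on $B\times[0,\infty)$ for every ball $B$. There are $\theta^*\in X$, $G\ge0$ and a measurable $h\ge0$ with $\int_0^\infty h=\infty$ such that, for all $i,\theta,t$,

- (i) $\langle\mathbf F_i(\theta,t)-\mathbf F_i(\theta^*,t),\theta-\theta^*\rangle\ge h(t)\|\theta-\theta^*\|^2$,
- (ii) $\sum_{k\in I}\mathbf F_k(\theta^*,t)=0$,
- (iii) $\|\mathbf F_i(\theta^*,t)\|\le Gh(t)$.

By (i) and the boundedness on balls, $h$ is bounded. We compare these conditions with those of [7] in Section 3.2.

**Theorem 3.2.** *Let Assumption 3.1 hold. For every $(i_0,\theta_0)\in I\times X$,*
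$$
\mathbb E\|\theta(t)-\theta^*\|^2\le e^{-2\int_0^th}\,\|\theta_0-\theta^*\|^2+c\int_0^t2h(s)\,e^{-2\int_s^th}\,\kappa(s)\,\mathrm ds. \tag{3.1}
$$
*If $\eta(t)\to0$, the right-hand side tends to zero, and hence*
$$
\lim_{t\to\infty}\mathrm d_{\rm W}\big(\delta_{\theta^*},\mathbb P(\theta(t)\in\cdot\mid\theta_0,i_0)\big)=0 .
$$

The only probabilistic input is that a process of bounded speed is almost uncorrelated with the current index.

**Lemma 3.3.** *Let the vectors $(g_i)_{i\in I}$ sum to zero. Let $Y$ be an adapted process with deterministic initial value, whose paths are Lipschitz with a deterministic constant. Then*
$$
\big|\mathbb E\langle Y(t),g_{\boldsymbol i(t)}\rangle\big|\le\max_i\|g_i\|\Big(p(0,t)\|Y(0)\|+\int_0^tp(s,t)\,\mathbb E\|\dot Y(s)\|\,\mathrm ds\Big).
$$

**Proof.** Since $Q(t)g=-\lambda(t)g$, Kolmogorov's equation gives
$$
\mathbb E[g_{\boldsymbol i(t)}\mid\mathcal F_s]=p(s,t)\,g_{\boldsymbol i(s)}\qquad(s\le t). \tag{3.2}
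$$
Write $Y(t)=Y(0)+\int_0^t\dot Y(s)\,\mathrm ds$, where the left derivative $\dot Y(s)$ is $\mathcal F_s$-measurable. By Fubini's theorem and (3.2),
$$
\mathbb E\langle Y(t),g_{\boldsymbol i(t)}\rangle=p(0,t)\langle Y(0),g_{i_0}\rangle+\int_0^tp(s,t)\,\mathbb E\langle\dot Y(s),g_{\boldsymbol i(s)}\rangle\,\mathrm ds. \qquad\Box
$$

**Proof of Theorem 3.2.** Put $x=\theta-\theta^*$ and $g_i(t)=\mathbf F_i(\theta^*,t)$. By (i),
$$
\frac12\frac{\mathrm d}{\mathrm dt}\|x\|^2\le-h(t)\|x\|^2-\langle x,g_{\boldsymbol i(t)}(t)\rangle. \tag{3.3}
$$
By (iii), the right-hand side is nonpositive when $\|x\|\ge G$. Thus $\|x\|\le\max\{\|x(0)\|,G\}$, the solution is global, and $\|\dot x\|\le c$.

For fixed $t$, the vectors $g_i(t)$ sum to zero by (ii). Lemma 3.3 and (iii) give $|\mathbb E\langle x(t),g_{\boldsymbol i(t)}(t)\rangle|\le c\,h(t)\kappa(t)$. Taking expectations in (3.3),
$$
\frac{\mathrm d}{\mathrm dt}\mathbb E\|x\|^2\le-2h(t)\big(\mathbb E\|x\|^2-c\,\kappa(t)\big),
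$$
and Grönwall's inequality yields (3.1).

The weight $2h(s)e^{-2\int_s^th}$ has mass at most one on $[0,t]$, and its mass on any fixed interval tends to zero. Hence $\kappa(t)\to0$ implies that the right-hand side of (3.1) tends to zero. Now use (2.2). $\Box$

For example, constant $h$ and $\eta(t)=(1+t)^{-b}$ with $b>0$ give $\mathbb E\|\theta(t)-\theta^*\|^2=\mathcal O(t^{-b})$.

### 3.2 Discussion of the assumptions

**Remark 3.4.** In [7], the fields are Lipschitz and $C^1$, and the inequality in (i) is required for every pair of points. It is printed with the opposite sign in [7, Assumption 3.2], which would make the flows expand. Ours is the sign used in [7, Section 4]. Condition (ii) is the definition of $\theta^*$ in [7] as the stationary point of the averaged flow. For Lipschitz fields, (i) and (iii) imply the boundedness on balls.

The only addition is therefore (iii), which also fixes the sign of $h$. For constant $h$, as in [7, Theorem 3.3], it says that $\mathbf F_i(\theta^*,\cdot)$ is bounded. This is automatic for autonomous fields. For Lipschitz fields, convergence only needs the conditions for $t\ge t_0$: condition on $\mathcal F_{t_0}$ and start the proof there.

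**Example 3.5** (Condition (iii) cannot be omitted). Take $d=1$, $N=2$, $\eta(t)=1/(1+t)$, $\theta_0=\theta^*=0$ and $\mathbf F_{1,2}(\theta,t)=h(t)\theta\pm g(t)$ with $g\ge0$. If $\sigma(s)=\pm1$ is the active sign, then
$$
\theta(t)=-\int_0^tk(s)\sigma(s)\,\mathrm ds,\qquad k(s)=g(s)e^{-\int_s^th}.
$$
For ordered times, (3.2) gives $\mathbb E[\sigma(s_1)\sigma(s_2)]=p(s_1,s_2)$ and $\mathbb E[\sigma(s_1)\cdots\sigma(s_4)]=p(s_1,s_2)p(s_3,s_4)$. Hence
$$
\mathbb E\theta(t)^2=2\int_0^t\!\!\int_0^sk(r)k(s)p(r,s)\,\mathrm dr\,\mathrm ds,\qquad\mathbb E\theta(t)^4\le3\big(\mathbb E\theta(t)^2\big)^2 .
$$
By the Paley–Zygmund inequality, $\theta(t)^2\ge\frac12\mathbb E\theta(t)^2$ with probability at least $1/12$.

In the double integral, $p(r,s)\ge e^{-2}$ whenever $s-r\le1/(1+t)$. For $h=1$ and $g(t)=t$, this gives $\mathbb E\theta(t)^2\ge ct$ for large $t$. So convergence fails, although the fields are smooth, Lipschitz and contracting. For $h(t)=1/(1+t)$ and $g=1$ we get $\mathbb E\theta(t)^2\ge c$. Thus, for variable $h$, boundedness of $\mathbf F_i(\theta^*,\cdot)$ is not enough either.

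## 4 Analysis of subsampled Ensemble Kalman Inversion in the linear setting

For $i\in I$, let $\Phi_i(\theta)=\frac12\|A_i\theta-y_i^\dagger\|^2+\frac{\alpha}{2N}\|\theta\|_{C_0}^2$ be the regularised misfit of the $i$-th data block. Let $\widehat C_t$ be the empirical covariance of $N_{\rm ens}\ge2$ particles, normalised by $N_{\rm ens}-1$. Subsampled TEKI is the system
$$
\dot\theta^{(j)}=-\big(\widehat C_t+a(t)C_{\rm vi}\big)\nabla\Phi_{\boldsymbol i(t;j)}(\theta^{(j)})\qquad(j=1,\dots,N_{\rm ens}), \tag{4.1}
$$
where $a\ge0$ and $C_{\rm vi}$ is symmetric positive definite. In *single subsampling* all particles share one index process. In *batch subsampling* the processes $\boldsymbol i(\cdot\,;j)$ are independent, and Lemma 3.3 holds for each of them in their joint filtration. Solutions are global, because no particle increases its current potential between jumps.

The substitution $\theta=C_{\rm vi}^{1/2}\tilde\theta$ preserves the form of (4.1), so we take $C_{\rm vi}=\mathrm{Id}$. If $a=0$, the particles stay in the affine hull of the initial ensemble. We then replace $X$ by this hull, on which $\widehat C_0$ is invertible. In all cases, $\theta^*$ is the minimiser of $\sum_i\Phi_i$ on $X$, and for some $\mu>0$,
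$$
\nabla\Phi_i(\theta)=H_i(\theta-\theta^*)+g_i,\qquad H_i=H_i^\top\succeq\mu\,\mathrm{Id},\qquad\sum_ig_i=0 .
$$
The right-hand side of (4.1) is cubic. Instead of checking contractivity, we repeat the proof of Theorem 3.2.

### 4.1 Single subsampling

Fix $j$ and write $x=\theta^{(j)}-\theta^*$, $C=\widehat C_t$, $H=H_{\boldsymbol i(t)}$ and $g=g_{\boldsymbol i(t)}$. Then
$$
\dot x=-(C+a\,\mathrm{Id})(Hx+g),\qquad\dot C=-2CHC-a(HC+CH). \tag{4.2}
$$

**Theorem 4.1** (With variance inflation). *If $a>0$ is constant and $\eta(t)\to0$, then $\mathbb E\|\theta^{(j)}(t)-\theta^*\|^2\to0$ for every $j$.*

**Proof.** By (4.2), $\frac{\mathrm d}{\mathrm dt}\operatorname{tr}C\le-2a\mu\operatorname{tr}C$, so $\|C\|\le ce^{-2a\mu t}$. Therefore
$$
\frac12\frac{\mathrm d}{\mathrm dt}\|x\|^2\le-a\mu\|x\|^2-a\langle x,g\rangle+ce^{-2a\mu t}(1+\|x\|^2).
$$
By Young's and Grönwall's inequalities, $\|x\|\le c$, and hence $\|\dot x\|\le c$. Lemma 3.3 now gives
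$$
\frac{\mathrm d}{\mathrm dt}\mathbb E\|x\|^2\le-2a\mu\,\mathbb E\|x\|^2+c\big(\kappa(t)+e^{-2a\mu t}\big),
$$
and the last term tends to zero. $\Box$

Without inflation, the learning rate does not even need to decrease.

**Theorem 4.2** (Without variance inflation). *If $a=0$, then for every bounded $\eta$ and every $j$,*
$$
\mathbb E\|\theta^{(j)}(t)-\theta^*\|^2\le c\,\frac{\log(2+t)}{1+t}.
$$

**Proof.** The covariance equation in (4.2) is solved by $C^{-1}=\widehat C_0^{-1}+2\int_0^tH_{\boldsymbol i(s)}\,\mathrm ds$. Thus $\|C\|\le c/(1+t)$, and $V=\langle x,C^{-1}x\rangle$ satisfies
$$
\|x\|^2\le\frac{cV}{1+t},\qquad\dot V=2\langle x,Hx\rangle-2\langle x,Hx+g\rangle=-2\langle x,g\rangle .
$$
Hence $\dot V\le c\sqrt{V/(1+t)}$, which gives $V\le c(1+t)$. It follows that $\|x\|\le c$ and $\|\dot x\|\le c/(1+t)$. By Lemma 3.3, Fubini's theorem and (2.1),
$$
\mathbb EV(T)\le V(0)+c\int_0^T\Big(p(0,t)+\int_0^t\frac{p(s,t)}{1+s}\,\mathrm ds\Big)\mathrm dt\le c\log(2+T).\qquad\Box
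$$

### 4.2 Batch subsampling

**Theorem 4.3.** *Let $\eta(t)\to0$, and let $a(t)=\alpha_{\rm vi}$ or $a(t)=\alpha_{\rm vi}/(1+t)$ with $\alpha_{\rm vi}>0$. Let $\Omega_{\rm b}$ be the event that all particles remain bounded. Then $\mathbf 1_{\Omega_{\rm b}}\|\theta^{(j)}(t)-\theta^*\|\to0$ in probability for every $j$.*

**Proof.** 1. Put $x_j=\theta^{(j)}-\theta^*$, $\bar H=\frac1N\sum_iH_i$ and $M=\widehat C_t+a\,\mathrm{Id}$. Then
$$
\dot x_j=-M(\bar Hx_j+\nu_{j,\boldsymbol i(t;j)}),\qquad\nu_{j,i}=(H_i-\bar H)x_j+g_i,\qquad\sum_i\nu_{j,i}=0 .
$$
Let $U=\sum_j\langle x_j,\bar Hx_j\rangle$ and fix $R>U(0)$. Multiply all $\nu_{j,i}$ by a smooth function of $U$ that equals one for $U\le R$ and zero for $U\ge2R$. The modified process satisfies $U\le2R$ and agrees with the original one on $\{\sup_tU\le R\}$. These events exhaust $\Omega_{\rm b}$, so it suffices to show $\mathbb EU\to0$ for the modified process.

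2\. Let $e_j$ be the centred particles and $D=\sum_j\|e_j\|^2$. Since $\operatorname{tr}(M\bar H\widehat C_t)\ge\mu\operatorname{tr}\widehat C_t^2$, there is $c_0>0$ with
$$
\dot U\le-2\mu aU-2\sum_j\langle M\bar Hx_j,\nu_{j,\boldsymbol i(t;j)}\rangle,\qquad
\dot D\le-c_0D^2-2\sum_j\langle Me_j,\nu_{j,\boldsymbol i(t;j)}\rangle .
$$
Each summand has the form $Y_{\boldsymbol i(t;j)}(t)$, where $Y(t)\in\mathbb R^N$ has zero sum. So Lemma 3.3 applies, with the columns of $\mathrm{Id}-\frac1N\mathbf 1\mathbf 1^\top$ as the given vectors. Moreover, $\|M\|+\|\dot x_j\|\le c(D+a)$ and $\|\dot M\|\le c(D+a)^{3/2}$. The product rule and the lemma give
$$
\frac{\mathrm d}{\mathrm dt}\mathbb EU\le-2\mu a\,\mathbb EU+c\,\kappa_{3/2},\qquad\frac{\mathrm d}{\mathrm dt}\mathbb ED\le-c_0\,\mathbb ED^2+c\,\kappa_2, \tag{4.3}
$$
where $\kappa_b(t)=p(0,t)+\int_0^tp(s,t)\,\mathbb E(D(s)+a(s))^b\,\mathrm ds\le c\,\kappa(t)$. This settles the case of constant $a$.

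3\. Let $a=\alpha_{\rm vi}/(1+t)$ and $w=\sqrt{1+t}$. We have $\dot wD\le\frac{c_0}2wD^2+cw^{-3}$. Since $\eta\to0$, we also have $\int_s^\infty w(t)p(s,t)\,\mathrm dt=o(w(s))$. Multiplying the second inequality in (4.3) by $w$ and integrating gives
$$
\frac{c_0}2\int_0^Tw\,\mathbb ED^2\,\mathrm ds\le c+\int_0^To(w(s))\,(\mathbb ED^2+a^2)\,\mathrm ds .
$$
As $D$ is bounded and $wa^2$ is integrable, $w\,\mathbb ED^2$ is integrable. The bound $(D+a)^{3/2}\le w(D+a)^2+w^{-3}$ and (2.1) then show that $\kappa_{3/2}$ is integrable. Since $\int_0^\infty a=\infty$, the first inequality in (4.3) yields $\mathbb EU\to0$. $\Box$

The restriction to $\Omega_{\rm b}$ cannot be removed.

**Proposition 4.4.** *Let $a(t)=1$ or $a(t)=1/(1+t)$. There is an instance of batch subsampling with $d=N=N_{\rm ens}=2$ and a smooth learning rate decreasing to zero such that, with probability at least $1/2$, $\|\theta^{(j)}(t)\|\to\infty$ for both particles.*

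**Proof.** See Appendix A. $\Box$

## 5 Conclusions

A subsampled contracting flow converges because its state moves at bounded speed while the index forgets its past ever faster. Lemma 3.3 quantifies this, and Grönwall's inequality completes the proof. The argument also covers single subsampling in linear TEKI. Batch subsampling can be unstable even with variance inflation, and we leave open which conditions on the data blocks keep its ensemble bounded.

## Appendix A. Proof of Proposition 4.4

Far from the origin, two particles move along the line joining them, and this line is reflected whenever they pass each other. We choose potentials for which the reflections move the line outwards on average.

Take $C_{\rm vi}=\mathrm{Id}$ and $\Phi_k(\theta)=\frac12\langle\theta,H_k\theta\rangle$ with
$$
H_2=\begin{pmatrix}1&-2\\-2&8\end{pmatrix},\qquad H_1=H_2+K,\qquad K=\begin{pmatrix}1&0\\0&\delta\end{pmatrix},
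$$
where $\delta>0$ is a small constant. Both matrices are positive definite, so these are Tikhonov potentials with zero data and small $\alpha$. For a large integer $m$, let $\eta(t)=e^{-2t}/m$ if $a=1$, and $\eta(t)=1/(m(1+t))$ otherwise.

Substituting $\theta^{(j)}=\sqrt{2a}\,z_j$ and $s=\int_0^ta$, we obtain
$$
z_j'=-(\mathrm{Id}+ee^\top)H_{\boldsymbol i(\cdot;j)}z_j+\beta z_j,\qquad e=z_1-z_2, \tag{A.1}
$$
with $\beta=0$ or $\beta=\frac12$. In both cases, each index jumps at rate $m\exp(2s)$.

### A.1 The reflections

Write points as $(x,y)$ and consider a line $y=B+vx$ with $B>0$ and $|v|\le1/5$. On it, $\Phi_k$ is minimal at
$$
P_k=\frac{B\,(1,q_k)}{q_k-v},\qquad q_1(v)=\frac{2-2v}{2-(8+\delta)v},\qquad q_2(v)=\frac{1-2v}{2-8v}.
$$
Here $q_k'>0$ and $q_k\in[1/3,5]$. Reflect the line in the axis through $P_k$ with direction $KP_k$. The image has slope $T_k(v)$ and intercept $B\exp\Gamma_k(v)$, where
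$$
\arctan T_k(v)=2\arctan(\delta q_k(v))-\arctan v,\qquad\Gamma_k(v)=\log\frac{q_k(v)-T_k(v)}{q_k(v)-v}.
$$
For small $\delta$, each $T_k$ is decreasing and is a strict contraction in the variable $\arctan v$.

**Lemma A.1.** *Fix $(k_1,\chi_1)$, and let $(k_n,\chi_n)_{n\ge2}$ be independent and uniform on $\{1,2\}\times\{0,1\}$. Set $\hat v_1=0$. Let $\hat v_{n+1}=T_{k_n}(\hat v_n)$ if $\chi_n=1$, and $\hat v_{n+1}=\hat v_n$ otherwise. If $\delta$ is small, then $|\hat v_n|\le0.18$ for all $n$, and there is $\gamma>0$ such that almost surely*
$$
Z:=\sup_n\Big(\gamma n-\sum_{l\le n}\chi_l\Gamma_{k_l}(\hat v_l)\Big)<\infty .
$$

**Proof.** We have $T_k(v)=-v+2\delta(1+v^2)q_k(v)+\mathcal O(\delta^2)$. As $q_k(-1/6)\le0.7$ and $q_k(1/6)\ge1$, both maps preserve $[-1/6,\,1/6+2\delta]$. This proves the first claim.

Let $q_k^0$ be $q_k$ at $\delta=0$, and let a bar denote the average over $k$. Then $\bar q^0(v)=\frac14+\frac1{2-8v}$. Define
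$$
f(v)=\frac12\sum_k\log\frac{q_k^0(v)+v}{q_k^0(v)-v}+\frac{15}4v\bar q^0(v),\qquad\omega(v)=\frac{f(v)-f(-v)}4,\qquad\ell(v)=\log(1+v^2).
$$
We have $q_1(0)=1$, $q_2(0)=\frac12$ and $\omega'(0)=\frac{93}{32}$. Up to errors $\mathcal O(\delta|v|+\delta^2)$, Taylor expansion gives
$$
\begin{aligned}
\bar\Gamma&=f-\tfrac{15}4v\bar q^0-2\delta,\\
\delta^{-1}\big(\overline{\ell\circ T}-\ell\big)&=-4v\bar q^0+\tfrac52\delta,\\
\overline{\omega\circ T}-\omega&=-2\omega+\tfrac{279}{64}\delta .
\end{aligned}
$$
Hence $\Psi=\omega-\frac{15}{16\delta}\ell$ satisfies
$$
\bar\Gamma+\overline{\Psi\circ T}-\Psi=\frac{f(v)+f(-v)}2+\frac\delta{64}+\mathcal O(\delta|v|+\delta^2). \tag{A.2}
$$
A direct computation and $\log(1+u)\le u$ show that
$$
\begin{aligned}
\frac{f(v)+f(-v)}2&=\frac{15v^2}{2(1-16v^2)}-\frac14\log\Big(1+\frac{12v^2}{(1-4v^2)^2}\Big)-\frac14\log\Big(1+\frac{16v^2}{(1-8v^2)^2}\Big)\\
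&\ge\frac{(\frac{15}2-3-4)\,v^2}{1-16v^2}\ge\frac{v^2}2 .
\end{aligned}
$$
Thus (A.2) is at least $\delta/100$ for small $\delta$. For $n\ge2$, the bounded variables $\chi_n\Gamma_{k_n}(\hat v_n)+\Psi(\hat v_{n+1})-\Psi(\hat v_n)$ therefore have conditional mean at least $\delta/200$. The strong law for bounded martingale differences gives the claim with $\gamma=\delta/400$. $\Box$

### A.2 One switching cycle

Now fix a sufficiently small $\delta$. Constants may depend on it. Let $(v,B)$ describe the line through the two particles. Call the ensemble *$(k,\varepsilon)$-settled* if $\|e\|\ge1/\varepsilon$ and $\|z_j-P_k\|\le\varepsilon B$ for $j=1,2$. A *cycle* is a period in which the two indices differ, followed by a period in which they agree.

**Lemma A.2.** *Let $\varepsilon$ be small. Suppose a cycle starts from a $(k,\varepsilon)$-settled ensemble with $|v|\le0.19$ and $B\ge\varepsilon^{-20}$. Suppose both periods have length in $[\varepsilon^{19},\varepsilon^3]$, and let $l$ be the final common index. Then $\|z_j\|\ge cB$ throughout the cycle, and the following hold at its end.*

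1. *The ensemble is $(l,\varepsilon/2)$-settled, and the particle that had index 1 in the first period is on the left.*
2. *If that particle started on the right, $(v,\log B)$ has become $(T_k(v),\log B+\Gamma_k(v))+\mathcal O(\varepsilon)$. Otherwise it has changed by $\mathcal O(\varepsilon)$.*

**Proof.** Below, $B$ is the initial intercept. Label the particles so that $z_j=(x_j,y_j)$ has index $j$ in the first period. Put $r=\sqrt{1+\|e\|^2}$, $\xi=e/r$ and $w=Kz_1+H_2e$. In that period, (A.1) gives
$$
e'=-(\mathrm{Id}+ee^\top)w+\beta e,\qquad\xi'=-\frac wr+\frac{\beta\xi}{r^2}=-\frac{Kz_1}r+\mathcal O(1). \tag{A.3}
$$

Let $L=10^3$. The initial line and its reflection have intercepts at most $LB/3$, and on both lines the points $P_1,P_2$ have abscissae in $[3B/L,LB/3]$. In steps 1 and 2 we argue until a particle leaves the box $[B/L,LB]\times[-LB,LB]$ or $|\xi_y|$ exceeds $1/4$. The estimates show that neither happens.

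1\. *Collision.* Since $|\xi_y|\le1/4$, we have $1+e_x^2\ge15r^2/16$. While $|e_x|\le3\varepsilon B$, it follows that $r=\mathcal O(\varepsilon B)$ and $w=(x_1,\delta y_1)+\mathcal O(\varepsilon B)$. For small $\delta$ and $\varepsilon$,
$$
e_x'=-(1+e_x^2)w_x-e_xe_yw_y+\beta e_x\le-\frac{Br^2}{2L}.
$$
So $e_x$ reaches $-3\varepsilon B$ after a time $s_1\le2\pi L/B<\varepsilon^{19}$, and stays below this level for the rest of the period.

Up to time $s_1$ we have $\|z_j'\|=\mathcal O(Br^2)=\mathcal O(|e_x'|)$. Hence $z_j=P_k+\mathcal O(\varepsilon B)$, and (A.3) gives $-r\xi'=KP_k+\mathcal O(\varepsilon B)$. Thus $\xi$ moves leftwards within $\mathcal O(\varepsilon)$ of the chord of the unit disc through $\xi(0)$ parallel to $KP_k$. On this chord, $|\xi_y|\le0.19+10\delta$.

At times $0$ and $s_1$ we have $\|\xi\|=1-\mathcal O(\varepsilon^2)$. So, up to $\mathcal O(\varepsilon)$, $\xi(s_1)$ is the left endpoint of the chord, and $\xi(0)$ is the right or left endpoint according to the sign of $e_x(0)$. The lines spanned by the two endpoints are mirror images in the axis $\mathbb R\,KP_k$. Since the particles are still within $\mathcal O(\varepsilon B)$ of $P_k$, assertion 2 holds at time $s_1$.

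2\. *Rest of the first period.* Now $r\ge3\varepsilon B$, so $\xi'=\mathcal O(1/\varepsilon)$. As $\det(\xi,e)=0$, also $\det(\xi,z_1)'=\mathcal O(B/\varepsilon)$. The line has slope $\xi_y/\xi_x$ and intercept $\det(\xi,z_1)/\xi_x$. These therefore change by $\mathcal O(\varepsilon^2)$ and $\mathcal O(\varepsilon^2B)$, respectively.

Let $\tau=e/e_x$, and let $x_j^*$ be the abscissa of $P_j$ on the current line. By (A.1),
$$
x_j'=-e_x^2\,\langle\tau,H_j\tau\rangle\,(x_j-x_j^*)+\mathcal O(B).
$$
This points inwards on the vertical sides of the box. The line does not meet the horizontal sides, so the particles stay inside.

3\. *Second period.* Restart the clock, let $\Delta$ be the length of the period, and put $u=e/\|e\|$ and $b_j=\langle u,H_lz_j\rangle$. From $\Phi_l(z_j)'\le2\beta\Phi_l(z_j)$ we get $z_j=\mathcal O(B)$. By (A.1), $u'=\mathcal O(1)$ and $\det(u,z_1)'=\mathcal O(B)$. So the order of the particles is kept, and the slope and the logarithm of the intercept change by $\mathcal O(\varepsilon^3)$. Furthermore,
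$$
(\log\|e\|)'=-\langle e,H_le\rangle+\mathcal O(1),\qquad b_j'=-\langle e,H_le\rangle\,b_j+\mathcal O(B).
$$
Since $\|e(0)\|\ge\varepsilon^{-19}$, the first equation shows that $\|e(\Delta)\|^{-2}$ is comparable to $\Delta$. In particular, $\|e(\Delta)\|\ge2/\varepsilon$. Together, the two equations give
$$
|b_j(\Delta)|\le cB\big(\|e(\Delta)\|/\|e(0)\|+\Delta\big)=\mathcal O(\varepsilon^3B).
$$
As $|b_j|=\langle u,H_lu\rangle\|z_j-P_l\|$, the ensemble is $(l,\varepsilon/2)$-settled.

Finally, $\|z_j\|\ge cB$ follows from the box in the first period and from the position of the line in the second. $\Box$

### A.3 Divergence

Start with indices $(1,2)$ and with the particles at $P_1\pm(m,0)$ on the line $y=\exp(m)$, particle 1 being on the left. Set $(k_1,\chi_1)=(1,0)$. For $n\ge2$, let $k_n$ be the common index at the end of cycle $n-1$. Let $\chi_n=1$ if index 1 belongs to different particles in the first periods of cycles $n-1$ and $n$, and $\chi_n=0$ otherwise.

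The pair of indices performs a simple random walk on the vertices of a square, so $(k_n,\chi_n)$ has the law required in Lemma A.1. The $n$-th holding time of the pair is
$$
\Delta_n=\frac12\log\Big(1+\frac{E_n}{m+E_1+\dots+E_{n-1}}\Big),
$$
where the $E_n$ are independent standard exponential variables.

With probability tending to one as $m\to\infty$, the following hold for all $n$:

- $(m+n)^{-3}\le\Delta_n\le(m+n)^{-1/2}$;
- $\chi_l=1$ for some $l\in[n,\,n+\lceil3\log_2(m+n)\rceil]$;
- $Z\le m/2$.

The first follows from the law of large numbers and a union bound for $(m+n)^{-3/2}\le E_n\le(m+n)^{1/4}$. The second is a union bound. The third holds because the law of $Z$ does not depend on $m$.

We work on this event and put $\varepsilon_n=(m+n)^{-1/6}$. Both periods of cycle $n$ then have length in $[\varepsilon_n^{19},\varepsilon_n^3]$. Let $(v_n,B_n)$ describe the line at the start of cycle $n$. We show by induction that, for large $m$, Lemma A.2 applies to cycle $n$ with $\varepsilon=\varepsilon_n$. This is clear for $n=1$.

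Suppose it holds for cycles $1,\dots,n$. By assertion 1, reflections occur exactly in the cycles with $\chi_l=1$. Between two reflections, the errors in the slope add up to at most $c\sup_l\varepsilon_l\log(m+l)$, which is $o(1)$ as $m\to\infty$. Each reflection contracts the previous error by a fixed factor. Hence $v_l-\hat v_l=o(1)$ for $l\le n+1$, uniformly in $n$. Consequently, $|v_{n+1}|\le0.19$ and
$$
\log B_{n+1}\ge m-Z+(\gamma-o(1))\,n\ge\frac{m+\gamma n}2\ge20\log\frac1{\varepsilon_{n+1}} .
$$
Since $\varepsilon_n/2\le\varepsilon_{n+1}$, the induction is complete.

During cycle $n$ we have $s\le\sum_{l\le2n}\Delta_l\le2\sqrt{2n}$ and $a\ge\exp(-s)$. Therefore
$$
\|\theta^{(j)}\|=\sqrt{2a}\,\|z_j\|\ge c\exp\big(\gamma n/2-\sqrt{2n}\big)\longrightarrow\infty .\qquad\Box
$$

## References

[1] D. P. Bertsekas and J. N. Tsitsiklis, *Neuro-Dynamic Programming*, Athena Scientific, 1996.

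[2] J. Bhandari, D. Russo, and R. Singal, A finite time analysis of temporal difference learning with linear function approximation, *Conference on Learning Theory*, 2018.

[3] L. Bungert and P. Wacker, Complete deterministic dynamics and spectral decomposition of the linear ensemble Kalman inversion, *SIAM/ASA J. Uncertain. Quantif.*, 11 (2023).

[4] N. K. Chada, A. M. Stuart, and X. T. Tong, Tikhonov regularization within ensemble Kalman inversion, *SIAM J. Numer. Anal.*, 58 (2020).

[5] A. Garbuno-Inigo, F. Hoffmann, W. Li, and A. M. Stuart, Interacting Langevin diffusions: gradient structure and ensemble Kalman sampler, *SIAM J. Appl. Dyn. Syst.*, 19 (2020).

[6] M. Hanu, J. Hesser, G. Kanschat, J. Moviglia, C. Schillings, and J. Stallkamp, Ensemble Kalman inversion for image guided guide wire navigation in vascular systems, arXiv:2312.06460.

[7] M. Hanu, J. Latz, and C. Schillings, Subsampling in ensemble Kalman inversion, *Inverse Problems*, 39 (2023); arXiv:2302.11323.

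[8] K. Jin, J. Latz, C. Liu, and C.-B. Schönlieb, A continuous-time stochastic gradient descent method for continuous data, arXiv:2112.03754.

[9] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*, MIT Press, 1984.

[10] J. Latz, Analysis of stochastic gradient descent in continuous time, *Stat. Comput.*, 31 (2021); arXiv:2004.07177.

[11] S. D. Lawley, J. C. Mattingly, and M. C. Reed, Sensitivity to switching rates in stochastically switched ODEs, arXiv:1310.2525.

[12] P. Monmarché and É. Strickler, Asymptotic expansion of the invariant measure for Markov-modulated ODEs at high frequency, arXiv:2309.16464.

[13] R. Srikant and L. Ying, Finite-time error bounds for linear stochastic approximation and TD learning, *Conference on Learning Theory*, 2019.
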